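# On the Maximal Order of Corrector Methods for Nonlinear Equations in Commutative Banach Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cordero et al. and Bate et al. studied a corrector that reuses two derivatives in order to turn a predictor of order $p$ into a method of order $p+3$. We determine how far such a gain can go. We consider deterministic methods that evaluate the operator once, then its derivative $k$ times, and then the operator $m$ more times. Error estimates are required to be uniform over a bounded class of operators. Suppose that the second derivative depends on its two arguments only through their product in a unital commutative Banach algebra, as it does for Urysohn equations. For $p\ge k+1$, we construct a method of order $p+mk(k+1)/2$, and we prove that no method does better if the algebra has at least $m+1$ maximal ideals. Without the condition on the second derivative, the order is at most $p+m(2k-2)$ for systems of at least $k+m+1$ equations, when $k\ge2$ and $p\ge2k$. Finally, let $p\ge4$ and $k=2$, with the first derivative taken at the current iterate. Then one further function value can give order $p+3$ on $C(S)$ if and only if the invertible functions are dense.

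**Keywords:** order of convergence; commutative Banach algebra; lower bound; divided difference; Urysohn equation; covering dimension

**MSC:** 65J15; 65H10; 65Y20; 46J10

## 1. Introduction

Many problems of applied analysis lead to an equation

$$\Psi(x)=0, \tag{1}$$

where $\Psi$ maps an open subset of a commutative Banach algebra $X$ into a Banach space $Y$. Newton's method approximates a simple solution $\xi$ with order two. If its derivative is reused, each further function value adds one to the order [1]. Cordero et al. [2] proposed to reuse two derivatives:

$$\begin{aligned}
y_n&=x_n-\Psi'(x_n)^{-1}\Psi(x_n),\qquad z_n=\vartheta(x_n,y_n),\qquad B_n=\Psi'(x_n)^{-1}\Psi'(y_n),\\
x_{n+1}&=z_n-\big[\tfrac72I-4B_n+\tfrac32B_n^2\big]\Psi'(x_n)^{-1}\Psi(z_n).
\end{aligned}\tag{2}$$

They stated that (2) has order $p+3$ when the predictor $\vartheta$ has order $p$. Bate et al. [3, Theorem 1] stated the estimate $\|x_{n+1}-\xi\|\le C\|x_n-\xi\|^{p+3}$ in every commutative Banach algebra. Their constant and convergence ball depend only on bounds for the derivatives and the predictor.

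Commutativity alone does not give this estimate. For example, on $\mathbb R^2$ take

$$\Psi(u)=(u_1,\;u_2+u_2^2+u_1^2+u_1^3),\qquad \xi=0,\qquad x_0=(\varepsilon,0), \tag{3}$$

with the third-order predictor $z_0=x_0-2[\Psi'(x_0)+\Psi'(y_0)]^{-1}\Psi(x_0)$ used in [3]. Then $y_0=(0,h)$ and $z_0=(0,\zeta)$, where $h=\varepsilon^2+2\varepsilon^3$ and $\zeta=\varepsilon^3/(2+2h)$. Hence

$$x_1=\big(0,\;\zeta-(1-2h+6h^2)(\zeta+\zeta^2)\big)=\big(0,\;\varepsilon^5+O(\varepsilon^6)\big),$$

and the gain is only two. We therefore ask what the best possible corrector gains, and what the algebra contributes.

The closest exact result known to us is scalar: one function value and $k$ derivative values give maximal order $2k$, by Brent [4] and Meersman [5]. The Kung–Traub bound, proved by Colbrook [6] and established for systems by Castro Marín [7], limits methods with $k+m+1$ evaluations to order $2^{k+m}$. That bound is exponential in $m$, whereas the exact order found here is linear in $m$.

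Our results concern uniform estimates of the kind stated in [3], for methods that evaluate $k$ derivatives before $m$ further function values. Except in (iii), we assume that $\Psi''$ factors through the product of $X$. The contributions are as follows:

(i) In every unital commutative Banach algebra, order $p+mk(k+1)/2$ is attainable for $p\ge k+1$, with one operator inversion.

(ii) This order is maximal if $X$ has at least $m+1$ maximal ideals.

(iii) Without the assumption on $\Psi''$, the gain per function value on large systems is at most $2k-2$, for $k\ge2$ and $p\ge2k$. Thus the algebra raises the gain from at most linear in $k$ to quadratic.

(iv) If $k=2$, $p\ge4$, and the first derivative is taken at $x_n$ as in (2), the covering dimension of an infinite compact space $S$ decides whether the best gain on $C(S)$ is two or three.

The lower bounds use the principle of indistinguishable problems [8] in the form of a resisting oracle [9]. Their main new ingredient is Lemma 2.

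Section 2 contains the definitions and two lemmas. The theorems are proved in Section 3, examples follow in Section 4, and Section 5 concludes.

## 2. Preliminary Concepts

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $X$ be a commutative Banach algebra over $\mathbb K$ with identity $\mathbf 1$ of norm one. We write $\mathcal O(\xi,r)$ for an open ball and put $T_k=k(k+1)/2$. Fix integers $k,m\ge1$ and numbers $\Lambda\ge2$, $\tau>0$, and $p\ge k+1$.

We consider pairs $(\Psi,\xi)$ such that $\Psi$ is of class $C^{k+1}$ on $\mathcal O(\xi,1)$, $\Psi(\xi)=0$, and the following conditions hold for $u\in\mathcal O(\xi,1)$:

$(H_1)$ $\Psi'(\xi)$ is invertible and $\|\Psi'(\xi)^{-1}\|\le\Lambda$;

$(H_2)$ $\|\Psi^{(j)}(u)\|\le\Lambda$ for $1\le j\le k+1$;

$(H_3)$ $\Psi''(u)(v,w)=\Psi''(u)(vw,\mathbf 1)$ for all $v,w\in X$.

**Definition 1.** *A method of type $(k,m)$ receives $x$ and $\Psi(x)$. It requests the operators $\Psi'(w_1),\dots,\Psi'(w_k)$, then receives a predictor $z\in X$, then requests $\Psi(u_1),\dots,\Psi(u_m)$, and finally returns $x^+$. Each requested point, and $x^+$, is an arbitrary function of the data received so far.*

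**Definition 2.** *The method has order $q$ if there are $C,r>0$ with the following property. Whenever $(\Psi,\xi)$ satisfies $(H_1)$–$(H_3)$, $\|x-\xi\|<r$, and $\|z-\xi\|\le\tau\|x-\xi\|^p$, all requested points lie in $\mathcal O(\xi,1)$ and*

$$\|x^+-\xi\|\le C\|x-\xi\|^q.$$

Method (2) is of type $(2,1)$. A method may ignore $z$, so our lower bounds also cover methods without a predictor.

For a bounded linear operator $B:X\to Y$ and $a\in X$, let $B\star a$ be the operator $v\mapsto B(av)$. Condition $(H_3)$ makes $\Psi'$ behave like a function of one variable, in the spirit of Lorch [10]. In particular, the classical Hermite–Genocchi formula applies.

**Lemma 1.** *Assume $(H_2)$ and $(H_3)$. Let $w_1,\dots,w_j\in\mathcal O(\xi,1)$, with $j\le k$, have invertible pairwise differences. Define*

$$\Delta[w_l]=\Psi'(w_l),\qquad \Delta[w_1,\dots,w_i,w_l]=\big(\Delta[w_1,\dots,w_{i-1},w_l]-\Delta[w_1,\dots,w_i]\big)\star(w_l-w_i)^{-1}$$

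*for $l>i$, and put $P_j(u)=\sum_{i=1}^j\Delta[w_1,\dots,w_i]\star\prod_{l<i}(u-w_l)$. Then*

$$\|\Psi'(u)-P_j(u)\|\le\frac{\Lambda}{j!}\prod_{i=1}^j\|u-w_i\|,\qquad u\in\mathcal O(\xi,1). \tag{4}$$

**Proof.** Put $D_i(u)v=\Psi^{(i)}(u)(v,\mathbf 1,\dots,\mathbf 1)$. Differentiating $(H_3)$ gives $D_i'(u)h=D_{i+1}(u)\star h$. For arbitrary points of the ball, let $\Delta[a_1,\dots,a_i]$ be the integral of $D_i(\theta_1a_1+\dots+\theta_ia_i)$ over the simplex $\theta_l\ge0$, $\sum\theta_l=1$, of volume $1/(i-1)!$. The integral mean value theorem gives

$$\Delta[a_1,\dots,a_{i-1},u]-\Delta[a_1,\dots,a_i]=\Delta[a_1,\dots,a_i,u]\star(u-a_i).$$

So these integrals agree with the differences in the statement. Repeated use of the same identity gives $\Psi'(u)-P_j(u)=\Delta[w_1,\dots,w_j,u]\star\prod_{i\le j}(u-w_i)$, and (4) follows. □

Next, let $\omega_1,\omega_2,\ldots\in\mathbb C\cup\{\infty\}$. Put $\lambda_i(\theta)=\theta-\omega_i$ if $\omega_i$ is finite, and $\lambda_i=1$ otherwise. Let $h_j=\lambda_1\cdots\lambda_j$, and let $\mu_j$ be the least integer $\nu\ge0$ with $\int_0^1\theta^\nu h_j(\theta)\,d\theta\ne0$. Since $\int_0^1|h_j|^2>0$, we have $\mu_j\le j$. Define

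$$b_j=j+1+\mu_j,\qquad a_i=\begin{cases}1,&\omega_i\ne1,\\ b_{i-1},&\omega_i=1.\end{cases} \tag{5}$$

In Section 3, $\omega_i$ will be the position of $w_i$ on a scale where $x$ is $0$ and $\xi$ is $1$. The number $b_j$ will limit the order to which $\xi$ is known after $j$ derivatives, and $a_i$ the order to which $w_i$ approximates $\xi$. A method can increase $b_j$ by spending some derivatives on Gauss-type quadrature nodes, as in [4]. The next lemma shows that this never raises the sum of the $a_i$ above $1+2+\dots+j$.

**Lemma 2.** *There is a finite set $\Theta\subset\mathbb C\setminus\{0\}$, containing $1$ and depending only on $k$, such that $\omega_1\notin\Theta$ implies*

$$b_{j-1}\le b_j\le2j\quad\text{and}\quad a_1+\dots+a_j\le T_j,\qquad 1\le j\le k+1.$$

**Proof.** For a polynomial $f=\sum_{\nu=0}^nc_\nu(1-\theta)^\nu$, write

$$M_f(r)=\int_0^1(1-\theta)^rf(\theta)\,d\theta=\sum_{\nu=0}^n\frac{c_\nu}{r+\nu+1}=\frac{R_f(r)}{(r+1)\cdots(r+n+1)}.$$

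The map $f\mapsto R_f$ is linear and injective. Moreover, $\deg R_f\le n$, and the coefficient of $r^n$ is $f(0)$.

Call a nonzero $f$ of degree at most $n$ *$n$-exceptional* if $M_f$ has at least $n$ zeros in $J=\{0,\dots,2k+2\}$. These zeros determine $R_f$ up to a nonzero factor. Hence $f(0)\neq0$, and there are finitely many such $f$ up to scalars. Also $\deg f=n$, since otherwise the same formula would allow at most $n-1$ zeros.

Let $\Theta$ consist of $1$ and the roots of all $n$-exceptional polynomials with $1\le n\le k+1$. If $\omega_1\notin\Theta$, then

$(*)$ a product of $n\le k+1$ of the factors $\lambda_i$ that includes $\lambda_1$ is not $n$-exceptional.

Indeed, such a product has the root $\omega_1$ or has degree less than $n$.

Applying $(*)$ to $h_j$ gives $\mu_j\le j-1$, so $b_j\le2j$. Since $h_j=h_{j-1}\lambda_j$, we also have $\mu_j\ge\mu_{j-1}-1$, so $b_j\ge b_{j-1}$.

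Now fix $j$, and let all indices range over $\{1,\dots,j\}$. Put

$$E=\{i:\omega_i=1\},\qquad n=j-|E|,\qquad f=\prod_{i\notin E}\lambda_i,\qquad Z=\{r\in J:M_f(r)=0\}.$$

Since $1\notin E$, property $(*)$ gives $|Z|\le n-1$. For $i\in E$, let $r_i$ count the earlier indices in $E$, and let $d_i$ count the later indices outside $E$. Then $(1-\theta)^{r_i}f$ equals $h_{i-1}$ times a polynomial of degree at most $d_i$. By the definition of $\mu_{i-1}$,

$$r_i+\nu\in Z\quad\text{for all integers }0\le\nu<\mu_{i-1}-d_i.$$

Thus, if $\mu_{i-1}-d_i>0$, then $r_i\in Z$, and $\mu_{i-1}-d_i$ is at most the number of elements of $Z$ that are at least $r_i$. The $r_i$ are distinct, so

$$\sum_{i\in E}\mu_{i-1}\le\sum_{i\in E}d_i+\frac{n(n-1)}2=\sum_{i\notin E}(i-1).$$

The equality holds because both sides count the pairs $i'<i$ with $i\notin E$. Therefore

$$\sum_ia_i=n+\sum_{i\in E}(i+\mu_{i-1})\le\sum_{i\in E}i+\sum_{i\notin E}i=T_j.\qquad\square$$

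## 3. Main Results

We begin with the method. Put $\rho=\|\Psi(x)\|$, and return $x$ if $\rho=0$. Let $A=\Psi'(w_1)$. For a point $a$ at which $\Psi$ is known, define

$$N_j(a;u)=u-A^{-1}\Big[\Psi(a)+\int_0^1P_j\big(a+\theta(u-a)\big)(u-a)\,d\theta\Big]. \tag{6}$$

The integrand is a known polynomial in $\theta$, so (6) requires no new evaluation. With constants $c_j$ chosen below, set

$$y_0=x,\qquad w_j=y_{j-1}+c_j\rho^j\mathbf 1,\qquad y_j=N_j(x;y_{j-1}),\qquad 1\le j\le k. \tag{7}$$

Let $\Gamma(a)$ be the result of applying the map $N_k(a;\cdot)$ exactly $T_k$ times, starting from $a$. This costs the single value $\Psi(a)$. The method returns the $m$-fold iterate

$$x^+=\Gamma^m(z). \tag{8}$$

**Theorem 1.** *Let $p\ge k+1$. There are constants $c_j$, depending only on $k$ and $\Lambda$, for which (6)–(8) has order $p+mT_k$. With $z=y_k$, it needs no predictor and has order $k+1+mT_k$. If the invertible elements are dense in $X$, the same orders are attainable with $w_1=x$.*

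**Proof.** Put $\varepsilon=\|x-\xi\|$. All implied constants and smallness thresholds below are uniform over the pairs satisfying $(H_1)$–$(H_3)$. For $\varepsilon\le\Lambda^{-2}$, we have $\varepsilon/(2\Lambda)\le\rho\le\Lambda\varepsilon$. Take $c_1=4\Lambda$. Then $\|w_1-\xi\|\lesssim\varepsilon$, so $\|A^{-1}\|\le2\Lambda$ for small $\varepsilon$.

By the integral mean value theorem,

$$N_j(a;u)-\xi=\big[u-\xi-A^{-1}\Psi(u)\big]+A^{-1}\int_0^1(\Psi'-P_j)\big(a+\theta(u-a)\big)(u-a)\,d\theta.$$

If $a$ and $u$ are within $O(\varepsilon)$ of $\xi$, Lemma 1 therefore gives

$$\|N_j(a;u)-\xi\|\lesssim\varepsilon\|u-\xi\|+\|u-a\|\max_{t\in[a,u]}\prod_{i\le j}\|t-w_i\|. \tag{9}$$

We choose the $c_j$ inductively so that

$$\|y_{j-1}-\xi\|\le\tfrac12c_j\rho^j. \tag{10}$$

This holds for $j=1$. Suppose that it holds up to $j$. For $i<j$ and small $\varepsilon$,

$$\|w_i-w_j-c_i\rho^i\mathbf 1\|\le\tfrac12c_i\rho^i+\tfrac32c_j\rho^j<c_i\rho^i.$$

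Hence $w_i-w_j$ is invertible, and $P_j$ is defined. Now (9) gives $\|y_j-\xi\|\lesssim\varepsilon^{j+1}$, with a constant depending only on $j,\Lambda,c_1,\dots,c_j$. This determines $c_{j+1}$ and completes the induction. In particular, $\|w_i-\xi\|\lesssim\varepsilon^i$ and $\|y_k-\xi\|\lesssim\varepsilon^{k+1}$.

Suppose that $\|a-\xi\|\lesssim\varepsilon^{k+1}$ and $\|u-\xi\|\lesssim\|a-\xi\|$. Then $\|t-w_i\|\lesssim\varepsilon^i$ on $[a,u]$, and (9) becomes

$$\|N_k(a;u)-\xi\|\lesssim\varepsilon\|u-\xi\|+\varepsilon^{T_k}\|a-\xi\|.$$

After $T_k$ steps, $\|\Gamma(a)-\xi\|\lesssim\varepsilon^{T_k}\|a-\xi\|$. Applying this $m$ times proves the first two assertions.

If the invertible elements are dense, take $w_1=x$. For $j\ge2$, choose $w_j$ within $\rho^j$ of $y_{j-1}$ so that all $w_j-w_i$, $i<j$, are invertible. This is possible because a finite intersection of dense open sets is dense. The estimates obtained from (9) are unchanged. □

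**Remark 1.** If $r$ is reduced so that $Cr^{q-1}<1$, the resulting iteration stays in $\mathcal O(\xi,r)$ and converges to $\xi$. For $k=2$, only three bounded derivatives are used.

We turn to the lower bounds, where $Y=X$. Fix a method of order $q$, and let $x=0$. A parameter $\varepsilon$ runs through a sequence tending to zero, which we replace by a subsequence finitely many times. Points and functions may depend on $\varepsilon$, but the constants $\delta,\delta_0$ and those implied by $\gtrsim$ do not.

Requests are answered using a *current pair* $(\Psi,\xi)$, which is modified during the computation. The first pair is

$$\Psi(u)=\kappa^{-1}u-\varepsilon e,\qquad\xi=\kappa\varepsilon e, \tag{11}$$

with fixed $e\ne0$ and $\kappa\in(3/4,1]$. Every current pair will satisfy our conditions and agree with all earlier answers, so the requested points lie in $\mathcal O(0,2)$.

A polynomial $\Phi:X\to\mathbb K$ is called *invisible* if:

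- its degree and the norms of its coefficients are bounded independently of $\varepsilon$;
- it satisfies $(H_3)$;
- $\Phi$ vanishes wherever a value of $\Psi$ has been given, and $\Phi'$ vanishes wherever a value of $\Psi'$ has been given.

A level $\gamma\ge2$ is *free* if $|\Phi(\xi)|\gtrsim\varepsilon^\gamma$ for some invisible $\Phi$. Every larger level is then free as well.

A *character* is a unital $\mathbb K$-algebra homomorphism $\chi:X\to\mathbb C$. It has norm one. Let $\mathfrak R$ denote the real part if $\mathbb K=\mathbb R$, and the identity if $\mathbb K=\mathbb C$. For every complex polynomial $Q$, the function $\mathfrak R\,Q(\chi(u))$ satisfies $(H_3)$.

**Lemma 3.** *(i) Suppose that $\gamma$ is free and $\delta>0$ is small enough. For any $\xi'$ with $\|\xi'-\xi\|\le\delta\varepsilon^\gamma$, one can add to $\Psi$ a polynomial with coefficients $O(\delta)$ so that $\xi'$ becomes a zero, while $(H_3)$ and all earlier answers are preserved.*

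*(ii) Suppose that only $\Psi(0),\Psi'(w_1),\dots,\Psi'(w_j)$ have been given, where $j\ge1$. Let $\chi$ be a character with $\chi(\xi)/\varepsilon\to\alpha\ne0$ and $\chi(w_i)/(\alpha\varepsilon)\to\omega_i\in\mathbb C\cup\{\infty\}$. Then the level $b_j$ in (5) is free.*

**Proof.** (i) Let $\Phi$ show that $\gamma$ is free. Its Lipschitz constant near zero is bounded, so $|\Phi(\xi')|\ge|\Phi(\xi)|/2$ for small $\delta$. Also $\|\Psi(\xi')\|\le\Lambda\delta\varepsilon^\gamma$. Hence $u\mapsto\Psi(u)-\Phi(u)\Psi(\xi')/\Phi(\xi')$ has the required properties.

(ii) Put $s=\chi(\xi)$, $t_i=\chi(w_i)$, and $Q(v)=\int_0^vt^{\mu_j}\prod_{i\le j}(t-t_i)\,dt$. Then

$$Q(s)=s^{b_j}\int_0^1\theta^{\mu_j}\prod_{i\le j}(\theta-t_i/s)\,d\theta.$$

From each factor with $\omega_i=\infty$, extract the number $-t_i/s$, whose modulus tends to infinity. The remaining product converges to $h_j$. Hence $|Q(s)|\gtrsim\varepsilon^{b_j}$. Take $\Phi(u)=\mathfrak R\big(cQ(\chi(u))\big)$, where $|c|=1$ and $cQ(s)>0$. □

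We call the replacement in (i) a *move at level $\gamma$*. A move may be made after a request and before its answer, because the requested point depends only on earlier answers.

At most $k+m$ moves will be made, and each $\delta$ is chosen after all earlier constants. We take each $\delta$ small enough to preserve $(H_1)$ and the bounds $\|\Psi^{(j)}\|\le\Lambda$ on $\mathcal O(0,2)$ for all $j\ge1$. We also preserve every earlier inequality $|\chi(\xi)-t|\gtrsim\varepsilon^\beta$ with $\beta\le\gamma$. Throughout, $\xi=\kappa\varepsilon e+O(\varepsilon^2)$.

**Lemma 4.** *Suppose that all $k$ derivatives have been given and that a level $\gamma\ge p$ is free. Suppose also that there are $g,\delta_0>0$, uniformly bounded elements $v_1,\dots,v_{m+1}\in X$, and polynomials $V_1,\dots,V_{m+1}:X\to\mathbb C$ such that:*

*(a) $\mathfrak R(cV_l)$ is invisible whenever $|c|\le1$;*

*(b) $V_l(u+\eta v_{l'})=V_l(u)$ for $l'\ne l$, all $u$, and real $\eta$;*

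*(c) $|V_l'(\xi')v_l|\gtrsim\varepsilon^g$ whenever $\|\xi'-\xi\|\le\delta_0\varepsilon^\gamma$.*

*Then $q\le\gamma+mg$.*

**Proof.** Give the method the predictor $z=\xi$. All later moves have level at least $\gamma\ge p$. We make them so small that $z$ remains an admissible predictor and the zero remains in the ball in (c).

Write $V=(V_1,\dots,V_{m+1})$. Regard $\mathbb C^{m+1}$ as a Hilbert space over $\mathbb K$, with $\langle\alpha,\beta\rangle=\mathfrak R\sum_l\alpha_l\overline{\beta_l}$. We show by induction that the level $\gamma_i=\gamma+ig$ is free after $i$ function requests have been answered. This holds for $i=0$.

Let $u_{i+1}$ be the next request, and let $W$ be the $\mathbb K$-span of $V(u_1),\dots,V(u_{i+1})$. Then $\dim W\le m$. By equivalence of norms, a polynomial $F$ of bounded degree satisfies $\max_{[0,H]}|F-F(0)|\gtrsim H|F'(0)|$. Hence, for any fixed small $\delta$, condition (c) gives $\eta_l\in[0,\delta\varepsilon^{\gamma_i}]$ such that

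$$E_l=V(\xi+\eta_lv_l)-V(\xi)\quad\text{satisfies}\quad\|E_l\|\gtrsim\varepsilon^{\gamma_{i+1}}.$$

By (b), these $m+1$ vectors are orthogonal. The squared lengths of the projections of $E_l/\|E_l\|$ onto $W$ have sum at most $m$. Therefore $\operatorname{dist}(E_l,W)\ge\|E_l\|/\sqrt{m+1}$ for some $l$. It follows that one of the points $\xi'\in\{\xi,\ \xi+\eta_lv_l\}$ satisfies

$$\operatorname{dist}(V(\xi'),W)\gtrsim\varepsilon^{\gamma_{i+1}}.$$

Move the zero to $\xi'$ and answer the request. Let $n$ be the normalized component of $V(\xi')$ orthogonal to $W$. Then $\Phi=\langle V(\cdot),n\rangle$ is invisible and shows that $\gamma_{i+1}$ is free.

After the last answer, move the zero by $\delta\varepsilon^{\gamma_m}\mathbf 1$. The pairs before and after this move produce the same output. For one of them, the error is at least $\delta\varepsilon^{\gamma_m}/2$, while $\|x-\xi\|=O(\varepsilon)$. Thus $q\le\gamma_m$. □

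**Theorem 2.** *Let $p\ge k+1$, and suppose that $X=Y$ has at least $m+1$ maximal ideals. Then the maximal order of a method of type $(k,m)$ is exactly*

$$p+m\,\frac{k(k+1)}2.$$

**Proof.** Theorem 1 gives attainability. By the Gelfand–Mazur theorem, there are characters $\chi_1,\dots,\chi_{m+1}$ with distinct kernels. By the Chinese remainder theorem, there are $v_l\in X$ with $\chi_l(v_l)=1$ and $\chi_{l'}(v_l)=0$ for $l'\ne l$. Write $t_{il}=\chi_l(w_i)$.

Give the value $\Psi(0)=-\varepsilon\mathbf 1$, and let the method request $w_1$. Pass to a subsequence on which every $t_{1l}/\varepsilon$ converges in $\mathbb C\cup\{\infty\}$. Since $\Theta$ is a finite subset of $\mathbb C\setminus\{0\}$, we can choose $\kappa\in(3/4,1]$ such that

$$\omega_{1l}=\lim t_{1l}/(\kappa\varepsilon)\notin\Theta\quad\text{for all }l.$$

Start from (11) with $e=\mathbf 1$, and give $\Psi'(w_1)$. At each later request, pass to a subsequence on which $t_{il}/(\kappa\varepsilon)\to\omega_{il}$ for all $l$. Let $a_{il}$ and $b_{jl}$ be the numbers (5) for the sequence $\omega_{1l},\omega_{2l},\dots$, and put $\beta_j=\min_lb_{jl}$. By Lemma 2, $\beta_j$ is nondecreasing. By Lemma 3(ii), it is free after $j$ derivatives.

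During these requests, the zero will have the form $s\mathbf 1$ with $s$ real. When $w_{j+1}$ is requested, consider the $m+2$ numbers $s+\nu\delta\varepsilon^{\beta_j}$, $0\le\nu\le m+1$. One of them has distance at least $\delta\varepsilon^{\beta_j}/2$ from all $m+1$ numbers $t_{j+1,l}$. Move $s$ to this number, and then answer.

After the last derivative, we have

$$|s-t_{il}|\gtrsim\varepsilon^{\beta_{i-1}}\quad(i\ge2),\qquad |s-t_{il}|\gtrsim\varepsilon\quad(\omega_{il}\ne1).$$

Put $\gamma=\max\{p,\beta_k\}$, which is a free level. For small $\delta_0$, both inequalities persist with $\chi_l(\xi')$ in place of $s$ whenever $\|\xi'-\xi\|\le\delta_0\varepsilon^\gamma$. Since $\omega_{1l}\ne1$ and $\beta_{i-1}\le b_{i-1,l}$, they imply $|\chi_l(\xi')-t_{il}|\gtrsim\varepsilon^{a_{il}}$. Thus Lemma 4 applies with

$$V_l(u)=\int_0^{\chi_l(u)}\prod_{i=1}^k(t-t_{il})\,dt,\qquad g=\max_l\sum_{i=1}^ka_{il}.$$

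Lemma 2 gives $g\le T_k$. For an index $l$ attaining the maximum, append $\omega_{k+1,l}=1$ and apply Lemma 2 with $j=k+1$. This gives $g+\beta_k\le g+b_{kl}\le T_k+k+1$. Consequently,

$$q\le\max\{p+mg,\ \beta_k+mg\}\le\max\{p,\ k+1\}+mT_k=p+mT_k.\qquad\square$$

**Remark 2.** The operators in this proof are polynomials with all derivatives bounded by $\Lambda$, so further smoothness does not help. The hypothesis on maximal ideals cannot simply be omitted. For $X=\mathbb R$ and $p=2$, Ostrowski's classical method is of type $(1,1)$ and has order $4>p+1$.

The next result shows that the quadratic gain depends on $(H_3)$.

**Theorem 3.** *Let $k\ge2$, $p\ge2k$, and $X=Y=\mathbb K^d$ with $d\ge k+m+1$. If $(H_3)$ is omitted from Definition 2, every method of type $(k,m)$ has order at most $p+m(2k-2)$.*

**Proof.** Lemmas 3 and 4 remain valid with $(H_3)$ omitted throughout. Use one coordinate as a character, and choose $\kappa$ and the subsequences as in Theorem 2. Answer the first $k-1$ derivative requests without a move. By Lemmas 2 and 3(ii), the level $2k-2$ is free.

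When $w_k$ is requested, choose Euclidean orthonormal vectors $v_1,\dots,v_{m+1}$ orthogonal to $w_1,\dots,w_k$. Put $\varphi_l(u)=\langle u,v_l\rangle$. Move $\xi$ by $\delta\varepsilon^{2k-2}\sum_l\pm v_l$, choosing the signs so that $|\varphi_l(\xi)|\ge\delta\varepsilon^{2k-2}$ for every $l$. Then answer the request.

The level $2k$, and hence $p$, is now free. Lemma 4 applies with $V_l=\varphi_l^2$, $\gamma=p$, and $g=2k-2$. □

In (7), the first derivative is evaluated slightly away from $x$. This shift is sometimes necessary.

**Theorem 4.** *Let $S$ be a compact Hausdorff space with at least $m+1$ points, $X=Y=C(S,\mathbb K)$, and $p\ge4$. Among methods of type $(2,m)$ with $w_1=x$, the maximal order is $p+3m$ if the invertible functions are dense in $X$. Otherwise, it is $p+2m$.*

**Proof.** The dense case follows from Theorems 1 and 2. Order $p+2m$ is always attained by taking the Newton point as $w_2$ and applying $u\mapsto u-\Psi'(w_2)^{-1}\Psi(u)$ to $z$ exactly $m$ times.

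Suppose that $\mathcal O(f,\sigma)$ contains no invertible function. Choose distinct $\alpha_1,\dots,\alpha_{m+1}\in\mathbb K$ of modulus less than $\sigma/2$. Choose $0<\eta<\sigma/6$ so that the closed sets $S_l=\{|f-\alpha_l|\le3\eta\}$ are disjoint. By Tietze's theorem, there is $e\in X$ with $e=f-\alpha_l$ on each $S_l$.

We claim that, for every $w\in X$, each $S_l$ contains a point $t_l$ such that

$$w(t_l)=0\qquad\text{or}\qquad\min\{|e(t_l)|,\ |w(t_l)-e(t_l)|\}\ge\eta. \tag{12}$$

Suppose that this fails on $S_l$. Then $\tilde w=w\min\{1,(|e|+\eta)/|w|\}$ is continuous and has no zero on $S_l$. It satisfies $|\tilde w-e|\le3\eta$, and $|\tilde w-e|<\eta$ wherever $|e|\ge\eta$. Put

$$\phi=\min\big\{1,\max\{0,\,3-|f-\alpha_l|/\eta\}\big\},\qquad F=f-\alpha_l+\phi\,(\tilde w-e),$$

where the last term is zero outside $S_l$. The function $F$ is continuous. It equals $\tilde w$ where $|f-\alpha_l|\le2\eta$, and $|F|\ge\eta$ elsewhere. Thus $F$ is invertible and $\|F-f\|<\sigma$, a contradiction. This proves the claim. Taking $w=\mathbf 1$, we also obtain a point $t_*$ with $e(t_*)\ne0$.

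Start from (11) with this $e$ and $\kappa=1$. After $\Psi'(0)$ has been given, $\Phi(u)=u(t_*)^2$ shows that level $2$ is free. When $w_2$ is requested, choose the points $t_l$ in (12) for $w=w_2/\varepsilon$. Among the $m+2$ functions $\xi+\nu\delta\varepsilon^2\mathbf 1$, $0\le\nu\le m+1$, one has modulus at least $\delta\varepsilon^2/2$ at every $t_l$. Move the zero there and answer.

After passing to a subsequence, apply Lemmas 2 and 3(ii) to evaluation at $t_*$, for which $\omega_1=0$. The level $4$, and hence $p$, is free. Define

$$V_l(u)=\begin{cases}u(t_l)^2,&w_2(t_l)=0,\\[2pt] \displaystyle\int_0^{u(t_l)}t\,\big(t-w_2(t_l)\big)\,dt,&w_2(t_l)\ne0.\end{cases}$$

Choose $v_l$ of norm one with $v_l(t_l)=1$ and $v_l(t_{l'})=0$ for $l'\ne l$. Conditions (a) and (b) of Lemma 4 hold. Condition (c) holds with $\gamma=p$ and $g=2$, by the move in the first case and by (12) in the second. Hence $q\le p+2m$. □

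**Remark 3.** The invertible functions are dense in $C(S,\mathbb R)$ exactly when $S$ has covering dimension zero. They are dense in $C(S,\mathbb C)$ exactly when that dimension is at most one [11,12]. Thus, in the setting of Theorem 4, the best gain is three on complex $C[0,1]$. It is two on real $C[0,1]$ and on complex $C([0,1]^2)$.

## 4. Examples

**Example 1.** With pointwise multiplication, $(H_3)$ holds for separable systems $\Psi_i(u)=\sum_jf_{ij}(u_j)$. It also holds for Urysohn operators

$$\Psi(u)(s)=u(s)-\int_0^1K(s,t,u(t))\,dt$$

with smooth kernel. In particular, it holds in Examples 1–3 of [3]. It holds in Example 4 of [3] after the invertible substitution $u(k)=5x(k)-\sum_ix(i)$. It also holds for the Van der Pol differential operator $y''-\kappa(y^3/3-y)'+y$ on the algebra $C^2[0,2]$.

**Example 2.** Let $X=\mathbb R^d$, $k=2$, and $w_1=x$. Let $w_2$ be the Newton point, perturbed by at most $\rho^2$ if some coordinate of $w_2-x$ vanishes. Put $B=(\Psi'(w_2)-\Psi'(x))\operatorname{diag}(w_2-x)^{-1}$. Then $\Gamma(z)$ consists of three steps

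$$u\mapsto z-\Psi'(x)^{-1}\Big[\Psi(z)+B\Big((u-z)\big(\tfrac{u+z}2-x\big)\Big)\Big],$$

starting from $u=z$, with componentwise products. Like the last step of (2), this uses one function value and three solves with $\Psi'(x)$. For the problem (3), each step maps $(0,t)$ to $(0,-t^2)$. The output is $(0,-\zeta^8)$, whereas (2) leaves an error asymptotic to $\varepsilon^5$.

Table 1 lists the maximal orders $k+1+mT_k$ of methods without a predictor, under the hypotheses of Theorem 2. For comparison, the five-evaluation instances of (2) in [3] have stated orders seven and eight.

**Table 1.** Maximal orders and efficiency indices.

| Type $(k,m)$ | Evaluations | Maximal order | Efficiency index |
|---|---|---|---|
| $(1,1)$ | 3 | 3 | 1.442 |
| $(2,1)$ | 4 | 6 | 1.565 |
| $(2,2)$ | 5 | 9 | 1.552 |
| $(3,1)$ | 5 | 10 | 1.585 |
| $(3,2)$ | 6 | 16 | 1.587 |

## 5. Conclusions

The gain of three sought in [2,3] is the case $k=2$ of the gain $k(k+1)/2$. Under $(H_1)$–$(H_3)$, this gain is attainable in every unital commutative Banach algebra, and it is optimal when there are enough maximal ideals. Theorems 3 and 4 show that neither $(H_3)$ nor the freedom to shift the first node can be removed in general.

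The lower bounds concern deterministic one-step estimates that are uniform over the class. They do not determine the asymptotic order along the orbit of a fixed operator. They also do not cover methods with memory, or methods that interleave derivatives with the later function values.
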